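# The Cost of a Common Learning Rate in Deep Mean Field Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent for networks with $L\ge2$ hidden layers of width $N$, mean field normalization and centered hidden-to-hidden weights, when all layers share one learning rate. Let $T_N=N^{3/2}\log N$ for $L=2$ and $T_N=N^{(L+1)/2}$ for $L\ge3$. For smooth bounded activations vanishing at the origin, we prove that under any schedule the output stays near zero until the learning rates add up to a constant times $T_N$. This order is attained for Gaussian weights, bounded learning rates, activations that are linear near the origin, and labels that correlate with the initial features. We then show that longer training need not repair the damage. In an example with two hidden layers and two data points, layerwise scaled rates reduce the loss exponentially fast. With any common schedule bounded by $N/8$, and with probability tending to one, the same network never improves on the best constant predictor by more than $o(1)$.

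## 1 Introduction

Mean field limits describe the training of wide neural networks by deterministic equations. For one hidden layer they were obtained in [4, 11, 14], among other works. Sirignano and Spiliopoulos [15] derived such a limit for multi-layer networks, using learning rates that are scaled differently in different layers. They assert, without proof, that a wide network does not train if its layers share a learning rate, and they support this with an experiment on CIFAR10. This paper asks how far that scaling can be dispensed with.

We consider $L\ge2$ hidden layers with $N$ units each:
$$
Z^{1,j}(x)=W^{1,j}\cdot x,\qquad H^\ell=\sigma(Z^\ell),\qquad Z^\ell=\frac1N W^\ell H^{\ell-1}\quad(2\le \ell\le L),\qquad g_\theta(x)=\frac1N\sum_{i=1}^N C^iH^{L,i}(x).
\tag{1.1}
$$
Here $W^{1,j}\in\mathbb R^d$, $W^\ell\in\mathbb R^{N\times N}$, and $\theta=(W^1,\dots,W^L,C)$. The loss is $\mathcal L(\theta)=\frac12\int(y-g_\theta(x))^2\pi(dx,dy)$.

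For equal widths, [15] uses the learning rate $1$ for $W^1$ and $C$, and the rate $N$ for $W^2,\dots,W^L$. We call these the *scaled rates*. One unit of time in the limit then corresponds to $N$ steps. Stochastic gradient descent (SGD) with a *common rate* is instead
$$
\theta_{k+1}=\theta_k+\alpha_k r_k\nabla_\theta g_{\theta_k}(x_k),\qquad r_k=y_k-g_{\theta_k}(x_k),
\tag{1.2}
$$
where $\alpha_k\ge0$ and the $(x_k,y_k)$ are independent samples from $\pi$. We write $g_k=g_{\theta_k}$ and $\tau_k=\sum_{l<k}\alpha_l$.

We address two questions for centered hidden-to-hidden weights. The first is how long (1.2) stays on its initial plateau. Set
$$
T_N=N^{3/2}\log N\quad\text{if }L=2,\qquad\qquad T_N=N^{(L+1)/2}\quad\text{if }L\ge3 .
$$
Theorem 2.2 shows that if $\sigma(0)=0$, nothing is learned before $\tau_k$ has order $T_N$. A version with restrictions on the schedule covers $\sigma(0)\ne0$. Theorem 2.3 gives a matching upper bound at every depth, for Gaussian weights, bounded rates, locally linear activations and non-degenerate labels.

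The second question is whether the scaling only saves time. Theorem 2.4 answers this negatively by an example within the standing assumptions of [15]. There, the first layer collapses to a single unit before the output moves, and it never recovers.

Let us describe the closest earlier work. The multi-layer limits in [1, 12] use layerwise rates and bounded intervals of rescaled time. Golikov [6], Yang and Hu [18], and Hajjar, Chizat and Giraud [7] show that deep mean field networks with centered weights can be stuck at initialization. In [7] this is overcome by large layerwise rates at the first step, among whose exponents $(L+1)/2$ already appears. These three papers keep the number of steps fixed as $N\to\infty$. Our results concern polynomially many steps and, in Theorem 2.4, all steps.

Plateaus and alignment caused by a small initialization are studied for linear or homogeneous networks in [8, 10, 13]. Boursier and Flammarion [3] show that such alignment can lead the gradient flow of a wide shallow ReLU network to a spurious stationary point. Theirs is the nearest precedent for Theorem 2.4. In our example the initial laws are fixed, the algorithm is SGD with an adaptive schedule, and changing the rate of one layer restores convergence.

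Section 2 states the results and Section 3 discusses them. The proofs occupy Sections 4–6 and the Appendix. Section 7 lists open questions.

## 2 Main Results

**Assumption 2.1.** The following conditions are in force throughout.

- $\sigma\in C^2_b$, that is, $\sigma,\sigma',\sigma''$ are continuous and bounded.
- $\pi$ is supported in a compact set $\mathcal X\times\mathcal Y$.
- The initial parameters are independent, and independent of the data. Within each layer they share a law that does not depend on $N$ and has a finite second moment.
- The initial entries of $W^2,\dots,W^L$ are centered and sub-Gaussian (for example, bounded or Gaussian).

"With high probability" means with probability tending to one as $N\to\infty$. The constants $c,K>0$ may change from line to line. They never depend on $N$, on $k$ or on the schedule.

**Theorem 2.2.** There is $c>0$ such that, with high probability over the initialization, the following holds for all schedules and all sample sequences in $\mathcal X\times\mathcal Y$.

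(a) If $\sigma(0)=0$, then $\sup_x|g_k(x)|\le N^{-1/4}$ whenever $\tau_k\le cT_N$.

(b) Let $\sigma(0)\neq0$ and $\sup_l\alpha_l\le N/(2\sigma(0)^2)$. Then $\sup_x|g_k(x)-g_k(0)|\le N^{-1/4}$ whenever $\tau_k\le cT_N$ and, in case $L\ge3$, also $\sum_{l<k}\alpha_l^2\le cN^{5/2}$.

The order $T_N$ in part (a) cannot be improved at any depth.

**Theorem 2.3.** Suppose that $\sigma(z)=z$ near $0$, that $W^2,\dots,W^L,C$ have standard Gaussian initial entries, and that
$$a(w)=\int y\,\sigma(w\cdot x)\,\pi(dx,dy)$$
is not almost surely zero under the initial law of $W^{1,j}$. Let the rates be deterministic, with $\sum_k\alpha_k=\infty$ and $\alpha_k\le\bar\alpha$ for a fixed $\bar\alpha$. Then with high probability there is a step $k$ such that
$$\tau_k\le KT_N\qquad\text{and}\qquad\mathcal L(\theta_k)\le\mathcal L(\theta_0)-c .$$

In this setting, SGD with a fixed learning rate therefore leaves its plateau after $\Theta(T_N)$ steps. Leaving the plateau does not mean that the data will be fitted.

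**Theorem 2.4.** Let $L=2$, $d=1$ and $\pi=\frac12\delta_{(-1,1)}+\frac12\delta_{(1,0)}$. There are a smooth compactly supported $\sigma$ and compactly supported initial laws with continuous densities, satisfying Assumption 2.1, with the following properties.

(a) Take any common rates $0\le\alpha_k\le N/8$, where $\alpha_k$ may depend on $N$, on the initialization and on the samples before step $k$. With high probability, uniformly in the schedule,
$$
\sup_{k\ge0}|g_k(1)-g_k(-1)|\le KN^{-1/5},\qquad \inf_{k\ge0}\mathcal L(\theta_k)\ge\frac18-KN^{-1/5}.
$$
The value $1/8$ is the loss of the best constant predictor.

(b) Take the scaled rates and fix $T<\infty$. With high probability, $\mathcal L(\theta_k)\le e^{-k/N}$ for all $k\le NT$.

## 3 Discussion on the results

This section is heuristic and is not used in the proofs.

For $L=2$, passing from the scaled rates to the common rate $1$ slows the middle layer by a factor $N$. One might expect training to slow by the same factor. However, $C$ and $W^2$ drive each other, and they grow exponentially at the geometric mean of their two speeds. This costs a factor $\sqrt N$. Growing the output from a negative power of $N$ to order one costs a further $\log N$.

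Each additional hidden layer weakens the signal by another factor $\sqrt N$. The growth then becomes superlinear, and the logarithm disappears.

The first layer behaves differently. Its velocity is proportional to the product of all the weights above it, while its features remain bounded. As the upper weights grow, it becomes much faster than they are. Its units can then merge before the upper layers have had time to treat them differently. This is the mechanism behind Theorem 2.4.

## 4 Proof of Theorem 2.2 – The lower bound

### 4.1 Rescaled variables

For $f,f'\in\mathbb R^N$ put $\langle f,f'\rangle=\frac1N\sum_if_if'_i$, $\|f\|^2=\langle f,f\rangle$ and $f\otimes f'=\frac1Nff'^\top$. We normalize $\|W^1\|$ in the same way. For square matrices, $\|\cdot\|$ is the operator norm. Both the operator norm and the Frobenius norm of $f\otimes f'$ equal $\|f\|\|f'\|$. Define
$$
\epsilon=N^{-1/2},\quad\gamma=\epsilon^{L-1},\quad B^\ell=\epsilon W^\ell,\quad h_k=\frac{\alpha_k}N,\quad\eta_k=\gamma h_k,\quad u_k=\sum_{l<k}\eta_l=\frac{\tau_k}{N^{(L+1)/2}} .
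$$
Then $Z^\ell=\epsilon B^\ell H^{\ell-1}$ for $\ell\ge2$. We often use $\|f\|_\infty\le\epsilon^{-1}\|f\|$.

Let $\Delta^L=\sigma'(Z^L)\odot C$ and $\Delta^{\ell-1}=\sigma'(Z^{\ell-1})\odot\epsilon(B^\ell)^\top\Delta^\ell$. With all signals evaluated at $x_k$, (1.2) becomes
$$
C_{k+1}=C_k+h_kr_kH^L_k,\qquad B^\ell_{k+1}=B^\ell_k+\epsilon h_kr_k\,\Delta_k^\ell\otimes H_k^{\ell-1},\qquad W^{1,j}_{k+1}=W^{1,j}_k+h_kr_k\Delta_k^{1,j}x_k .
\tag{4.1}
$$

An $N\times N$ matrix with i.i.d. centered sub-Gaussian entries has norm at most $K\sqrt N$ with probability at least $1-2e^{-N}$ [16, Theorem 4.4.5]. Together with the law of large numbers, this gives a constant $\rho_\circ\ge1$ for which the event
$$\Omega_N=\{\|W^1_0\|,\ \|C_0\|,\ \|B^2_0\|,\dots,\|B^L_0\|\le\rho_\circ\}$$
has high probability. We work on $\Omega_N$, with $N$ large.

### 4.2 The case $\sigma(0)=0$

Let $\rho_k=\max\{1,\|C_k\|,\|B^2_k\|,\dots,\|B^L_k\|\}$. Since $|\sigma(z)|\le K\min(1,|z|)$,
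$$
\|H_k^\ell\|\le K(\epsilon\rho_k)^{\ell-1},\qquad\|\Delta_k^\ell\|\le K\rho_k(\epsilon\rho_k)^{L-\ell},\qquad|g_k|\le K\gamma\rho_k^L .
$$
As long as $|g_k|\le1$, (4.1) therefore gives $\rho_{k+1}\le\rho_k+K\eta_k\rho_k^{L-1}$.

If $L=2$, induction yields $\rho_k\le\rho_\circ e^{Ku_k}\le\rho_\circ N^{1/10}$ for $u_k\le c\log N$. Hence $|g_k|\le KN^{-3/10}$.

If $L\ge3$, induction yields $\rho_k\le\rho_\circ+Ku_k(2\rho_\circ)^{L-1}\le2\rho_\circ$ for $u_k\le c$. Hence $|g_k|\le K\gamma$.

This proves part (a). Part (b) is proved in Appendix A. ∎

## 5 Proof of Theorem 2.3 – Leaving the plateau

We first study an auxiliary network in which $\sigma$ is replaced by the identity in layers $2,\dots,L$. It has the same initialization and the same samples as (1.1). Section 5.4 shows that the two networks coincide for as long as we need.

The argument uses the balancedness of consecutive linear layers [2, 5] and an almost monotone quotient modeled on the normalized margin of [9].

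### 5.1 A priori bounds

Put $f^1=H^1(x)$, $f^\ell=B^\ell f^{\ell-1}$, $b^L=C$ and $b^{\ell-1}=(B^\ell)^\top b^\ell$. The auxiliary output is $\gamma F$, where $F=\langle b^\ell,f^\ell\rangle$ for every $\ell$. We take gradients using the normalized norms for $W^1,C$ and the Frobenius norms for the $B^\ell$. Then
$$
\theta_{k+1}=\theta_k+\eta_kr_k\nabla F,\qquad \nabla_CF=f^L,\quad\nabla_{B^\ell}F=b^\ell\otimes f^{\ell-1},\quad(\nabla_{W^1}F)^j=b^{1,j}\sigma'(W^{1,j}\cdot x)x .
$$

Let $\beta\in(0,1]$ be a constant to be chosen in Section 5.3. Until then, $c$ and $K$ do not depend on $\beta$. Define
$$
R=L(2\rho_\circ^2+1)+\|C\|^2,\qquad R_*=(\beta/\gamma)^{2/L},\qquad\iota_k=\eta_kR_k^{L/2-1},\qquad I_k=\sum_{l<k}\iota_l .
$$
Let $\nu$ be the first $k$ with $R_k\ge R_*$ or $I_k\ge\log^2N$. It is finite because $I_k\ge u_k\to\infty$. Since $h_k\le\bar\alpha\epsilon^2$, whenever $R_k\le2R_*$ we have
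$$
\eta_kR_k^{L/2}\le K\epsilon^2,\qquad\epsilon R_k^{1/2}\le K\epsilon^{1/L}.
\tag{5.1}
$$

**Lemma 5.1.** On $\Omega_N$, for all $k\le\nu$,
$$R_k\le2R_*,\qquad\|B_k^\ell\|^2\le R_k,\qquad|r_k|\le K,\qquad\|b^1_k\|_\infty\le K\epsilon^{-1}R_k^{(L-1)/2}.$$

*Proof.* Suppose the bounds hold before step $k$. At a step $l<k$, each of $C,B^2,\dots,B^L$ changes by at most $K\iota_lR_l^{1/2}$, and $\iota_l\le K\epsilon^2$. This gives the first bound, and also $I_k\le\log^2N+1$.

Consider the matrices $B^\ell(B^\ell)^\top-(B^{\ell+1})^\top B^{\ell+1}$ for $2\le\ell<L$, and $B^L(B^L)^\top-C\otimes C$. In each of them, both terms have the first order increment $\eta_lr_l(b^\ell\otimes f^\ell+f^\ell\otimes b^\ell)$. The difference thus changes by at most $K\eta_l^2R_l^{L-1}\le K\epsilon^2\iota_l$, and its norm stays below $2\rho_\circ^2+1$. Descending from $C$ gives the second bound. The third follows from $\gamma|F|\le K\gamma R^{L/2}\le K$.

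Finally,
$$b^1_k=(B^2_0)^\top b^2_k+\sum_{l<k}\eta_lr_l\langle b^2_l,b^2_k\rangle H^1_l(x_l).$$
Here $\|b_l^2\|\le R_l^{(L-1)/2}$, $\|H^1\|_\infty\le K$, and $\sum_{l<k}\eta_lR_l^{(L-1)/2}\le R_*^{1/2}I_k\le\epsilon^{-1}$. This gives the last bound. ∎

### 5.2 Evolution of the normalized gain

Define
$$
\mathcal E=\int\Big(yF-\frac\gamma2F^2\Big)d\pi,\qquad D=\int(y-\gamma F)F\,d\pi,\qquad Y=\frac{\mathcal E}{R^{L/2}} .
$$
The loss equals $\frac12\int y^2d\pi-\gamma\mathcal E$, and the conditional mean of $r_k\nabla F$ is $\nabla\mathcal E$. Up to time $\nu$ we have $|\mathcal E|,|D|\le KR^{L/2}$ and $0\le\mathcal E-D\le K\gamma R^L$.

**Lemma 5.2.** With high probability, uniformly in $m\le n\le\nu$,
$$
Y_n-Y_m=\sum_{k=m}^{n-1}\eta_kR_k^{-L/2}\Big(\|\nabla\mathcal E_k\|^2-\frac{L\mathcal E_kD_k}{R_k}\Big)+o(1),
\tag{5.2}
$$
$$
\log R_n-\log R_m=2\sum_{k=m}^{n-1}\iota_k\frac{D_k}{R_k^{L/2}}+o(1).
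\tag{5.3}
$$

*Proof.* Fix $k<\nu$ and drop the index. The bounds of Lemma 5.1 hold, up to constants, on the segment from $\theta_k$ to $\theta_{k+1}$. Along it, each upper layer moves by at most $K\eta R^{(L-1)/2}$, and $W^1$ moves by at most $K\eta R^{L/2}$. The first derivative of $F$ along the segment is thus at most $K\eta R^L$.

The second derivative has three kinds of terms.

- Those involving two upper layers are at most $K\eta^2R^{3L/2-2}$.
- Those involving one upper layer and $W^1$ are at most $K\eta^2R^{3L/2-1}$.
- The one involving $W^1$ twice is at most $K\|b^1\|_\infty\eta^2R^L$.

The quadratic part of $\mathcal E$ adds at most $K\gamma\eta^2R^{2L}\le K\eta^2R^{3L/2}$. By (5.1), the second order Taylor remainder of $\mathcal E$ is therefore at most
$$K\eta^2\epsilon^{-1}R^{(3L-1)/2}\le K\epsilon^{1/L}\iota R^{L/2}.$$
The relative change of $R$ is at most $K\iota$, and its quadratic part is at most $K\iota^2$. Consequently the increments of $Y$ and $\log R$ equal their linearizations up to $K\epsilon^{1/L}\iota$. These errors sum to $O(\epsilon^{1/L}\log^2N)$.

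The conditional means of the linearizations are the summands in (5.2) and (5.3). Their squares are at most $K\eta^2R^L\le K\epsilon^{2/L}\iota$. The martingale parts, stopped at $\nu$, thus have second moments $O(\epsilon^{2/L}\log^2N)$. Doob's inequality completes the proof. ∎

Because $b^\ell$ does not depend on $x$, the matrix $\nabla_{B^\ell}\mathcal E$ has rank at most one. Its Frobenius product with $B^\ell$ is $D$, so its norm is at least $|D|/\sqrt R$. The same lower bound holds for $\nabla_C\mathcal E$. Hence $\|\nabla\mathcal E\|^2\ge LD^2/R$, and (5.2) gives
$$
Y_n-Y_m\ge-K\gamma\sum_{k=m}^{n-1}\iota_kR_k^{L/2}-o(1).
\tag{5.4}
$$

### 5.3 Growth of the output

Let $\mathbf a=(a(W^{1,j}_0))_j$. By the law of large numbers, $\|\mathbf a\|$ tends to a positive constant. If $f\ne0$ is independent of $B_0^\ell$, then $\|B_0^\ell f\|^2/\|f\|^2$ has law $\chi^2_N/N$. Therefore, with high probability,
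$$\|\nabla_C\mathcal E_0\|=\|B^L_0\cdots B^2_0\mathbf a\|+O(\gamma)\ge c .$$
Also $\mathcal E_0\to0$ in probability, since $C_0$ is centered and independent of the other weights.

While $R$ is bounded, $\theta_k$ lies within $Ku_k$ of $\theta_0$. There $\mathcal E$ and $\nabla_C\mathcal E$ are Lipschitz, uniformly in $N$. So for a small constant $u_*$, the bracket in (5.2) is at least $c$ as long as $u_k\le u_*$. Let $k_0$ be the first index with $u_{k_0}\ge u_*$. Then $k_0<\nu$, $I_{k_0}\le K$, and $Y_{k_0}\ge4q$ for a constant $q>0$ that does not depend on $\beta$.

We claim that, for small $\beta$, $Y_n\ge2q$ whenever $k_0\le n\le\nu$. Suppose this holds before $n$. Then $D_k/R_k^{L/2}\ge2q-K\beta\ge q$ for $k_0\le k<n$, and (5.3) gives
$$
R_n\ge e^{-1}R_m\,e^{2q(I_n-I_m)},\qquad k_0\le m\le n .
\tag{5.5}
$$
It follows that
$$\gamma\sum_{m=k_0}^{n-1}\iota_mR_m^{L/2}\le K\gamma R_n^{L/2}\int_0^\infty e^{-qLt}\,dt\le \frac{K\beta}q .$$
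By (5.4), $Y_n\ge4q-K\beta/q-o(1)\ge2q$ once $\beta$ is small. We fix such a $\beta$, and the claim follows.

Now (5.5) with $m=k_0$ shows that $I_\nu\le K\log N<\log^2N$. Hence $R_\nu\ge R_*$, and so $\gamma\mathcal E_\nu\ge2q\beta$. The loss has thus dropped by at least $q\beta$.

For $L=2$ we have $u_\nu=I_\nu\le K\log N$. For $L\ge3$, (5.5) gives
$$u_\nu-u_{k_0}=\sum_{k=k_0}^{\nu-1}\iota_kR_k^{1-L/2}\le K\sum_{k=k_0}^{\nu-1}\iota_ke^{-q(I_k-I_{k_0})}\le K .$$
In both cases $\tau_\nu\le KT_N$.

### 5.4 Return to the original network

Choose $z_0>0$ with $\sigma(z)=z$ on $[-z_0,z_0]$. Fix $\ell\ge2$ and an orthogonal matrix $O$. Replace $(B^\ell,B^{\ell+1})$ by $(OB^\ell,B^{\ell+1}O^\top)$, or $(B^L,C)$ by $(OB^L,OC)$ if $\ell=L$. This map commutes with the auxiliary dynamics. It preserves the initial law, $\Omega_N$ and $\nu$, and it sends $Z^\ell$ to $OZ^\ell$.

For fixed $k$ and $x$, the vector $\mathbf 1_{\Omega_N}Z^\ell_{k\wedge\nu}(x)$ is therefore rotationally invariant. Its norm is at most $K(\epsilon R_*^{1/2})^{\ell-1}\le K\epsilon^{1/L}$. A coordinate of a uniform point on the unit sphere of $\mathbb R^N$ exceeds $t$ in modulus with probability at most $2e^{-Nt^2/2}$. Hence
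$$\mathbb P\big(\Omega_N,\ \|Z^\ell_{k\wedge\nu}(x)\|_\infty>z_0/2\big)\le2N\exp(-cN^{1/L}).$$

By Lemma 5.1, $Z^\ell_{k\wedge\nu}(x)$ is Lipschitz in $(u_k,x)$ for the supremum norm, with a constant polynomial in $N$. Moreover $u_\nu\le\log^2N+1$. A union bound over a deterministic net of polynomial size shows that, with high probability, $\|Z^\ell_k(x)\|_\infty<z_0$ for all $k\le\nu$, $x\in\mathcal X$ and $\ell\ge2$. On this event the two networks have the same iterates and the same loss up to time $\nu$. ∎

## 6 Proof of Theorem 2.4 – Permanent collapse

### 6.1 The example

Take a smooth compactly supported $\sigma$ with
$$\sigma(z)=1\ \text{ on }[-4,-2],\qquad\sigma(z)=z\ \text{ on }[-1,1],\qquad\sigma(z)=1+(z-3)^2\ \text{ on }[2,4].$$
Prescribing an activation on disjoint intervals, with inputs $\pm1$, is a device also used in [17].

Let $\xi$ be centered, with a continuous density supported in $[-1,1]$. The initial $W^{1,j}$, $W^{2,i,j}$ and $C^i$ are distributed as $3+\delta\xi$, $\xi$ and $M\xi$, respectively. Write $B=B^2$. Choose $K_0\ge1$ such that $\|B_0\|\le K_0-1$ with high probability, and set $\delta=1/(10K_0)$. The constant $M$ is fixed in Section 6.4. Part (a) needs only that $\kappa^2:=(M^2+1)\mathbb E\xi^2\ge1$.

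### 6.2 Reduced equations

Let $\chi_k=1$ if $x_k=1$ and $\chi_k=0$ otherwise, so that $y_k=1-\chi_k$. Define
$$
S^j=(W^{1,j}-3)^2,\qquad b=B\mathbf 1,\qquad Q=B-b\otimes\mathbf 1,\qquad p^\pm=C\pm b,
$$
$$
A=\epsilon\langle C,b\rangle=\frac\epsilon4\big(\|p^+\|^2-\|p^-\|^2\big),\qquad V=\epsilon B^\top C=A\mathbf 1+\epsilon Q^\top C .
$$

Suppose that $\|S_k\|_\infty<1$ and $\|Z^2_k(\pm1)\|_\infty<1$. Then $H^1_k(x_k)=\mathbf 1+\chi_kS_k$, and
$$
g_k(-1)=A_k,\qquad g_k(1)=A_k+\langle V_k,S_k\rangle .
\tag{6.1}
$$
With $\lambda_k=\eta_kr_k(1+\chi_k\langle\mathbf 1,S_k\rangle)$, the updates (4.1) read
$$
\begin{aligned}
p^\pm_{k+1}&=(1\pm\lambda_k)p^\pm_k-\eta_k\chi_kg_k(1)\,Q_kS_k,\\
Q_{k+1}&=Q_k-\eta_k\chi_kg_k(1)\,C_k\otimes\big(S_k-\langle\mathbf 1,S_k\rangle\mathbf 1\big),\\
S^j_{k+1}&=S_k^j\big(1-2h_k\chi_kg_k(1)V_k^j\big)^2 .
\end{aligned}
\tag{6.2}
$$
Here $h_k\le1/8$ and $\eta_k=\epsilon h_k$. Set $\Pi^\pm_k=\prod_{l<k}(1\pm\lambda_l)$ and $P_k=e^{u_k/2}$. Let $m\le\infty$ be the first index with $P_m>\epsilon^{-0.48}$.

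The following three statements hold with high probability, uniformly in the schedule. First,
$$
\|Q_0\|\le K_0-1,\qquad\|p_0^\pm\|=\kappa+o(1),\qquad\|p_0^\pm\|_\infty+\|Q_0^\top p_0^\pm\|_\infty\le\log N .
\tag{6.3}
$$
This follows from $\|Q_0\|\le\|B_0\|$ and the inequalities of Chebyshev and Hoeffding. To treat $(B_0^\top b_0)_j$, remove from $b_0$ the contribution of column $j$, which changes the result by at most $1$, and condition on the other columns.

Second, Doob's inequality gives
$$
\Big|\sum_{l<k}\eta_l\big(\chi_l-\tfrac12\big)\Big|\le\epsilon^{1/4}\qquad\text{whenever }u_k\le20\log N .
\tag{6.4}
$$

Third, let $\psi_l$ be $A_l-\frac34$ truncated to $[-1,1]$. Then
$$
\sum_{l=m}^{k-1}h_l\big(\chi_l-\tfrac12\big)\psi_l\ge-\frac1{32}\sum_{l=m}^{k-1}h_l-\log N\qquad\text{for all }k\ge m .
\tag{6.5}
$$
Indeed, $\exp\{-\sum h_l(\chi_l-\frac12)\psi_l-\frac18\sum h_l^2\}$ is a supermartingale by Hoeffding's lemma. It ever exceeds $N$ with probability at most $1/N$.

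The rest of the proof of part (a) is deterministic.

### 6.3 Bounds for all times

**Lemma 6.1.** If (6.3)–(6.5) hold and $N$ is large, then for every $k\ge0$:

1. $\|Z^2_k(\pm1)\|_\infty<1$, $\ |g_k(\pm1)|\le2$, $\ \|S_k\|_\infty\le2\delta^2$, $\ \|Q_k\|\le K_0$, and $\|C_k\|\le\kappa(\Pi_k^++\Pi_k^-)$.
2. $\Pi^-_k\le3$ and $\epsilon\kappa^2(\Pi_k^+)^2\le6$.
3. If $k<m$, then $|g_k(\pm1)|\le\epsilon\kappa^2P_k^2$.
4. If $P_k\ge\epsilon^{-0.3}$, then $\|S_k\|_\infty\le\exp(-\epsilon^{-0.1}-6u_k)$.

*Proof.* Assume the four statements at all indices $l<k$. The estimates derived below are then also available at those indices. All error terms are uniform in $k$.

*Step 1: the upper layers.* For $l<k$ we have $|\lambda_l|\le4\eta_l$. Thus $1/\Pi_n^\pm\le e^{5u_n}$ and $\Pi_n^+\Pi_n^-\le1$ for $n\le k$. For $l<\min(k,m)$, statement 3 gives $\lambda_l=\eta_l(1-\chi_l+O(\epsilon^{0.04}))$, and $u_{l+1}\le\log N$. By (6.4),
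$$
\Pi_n^\pm=(1+o(1))P_n^{\pm1},\qquad n\le\min(k,m).
\tag{6.6}
$$

Put $\omega_l=\eta_l|g_l(1)|\,\|S_l\|_\infty$ and $\hat P=\min(P_k,\epsilon^{-0.3})$. We claim that
$$
\sum_{l<k}\frac{\omega_l}{\Pi^+_{l+1}}\le5\delta^2\epsilon\kappa^2\hat P,\qquad\sum_{l<k}\frac{\omega_l}{\Pi^-_{l+1}}\le5\delta^2\epsilon\kappa^2\hat P^3,\qquad\sum_{l<k}\omega_l\|C_l\|\le K\epsilon^{0.1}.
\tag{6.7}
$$
For the terms with $P_l<\epsilon^{-0.3}$, use $\omega_l\le2\delta^2\epsilon\kappa^2\eta_lP_l^2$, together with (6.6) and $\sum\eta_lP_l^s\le(2+o(1))\hat P^s$ for $s=1,3$. By statement 4, the sum of the remaining terms is smaller than any power of $\epsilon$. This proves (6.7).

The third sum bounds $\|Q_k-Q_0\|$. It also bounds the norm of $(Q_k-Q_0)^\top$ from $\|\cdot\|$ to $\|\cdot\|_\infty$. Hence $\|Q_k\|\le K_0$ and $\|Q_k^\top p_0^\pm\|_\infty\le2\log N$.

Variation of constants in (6.2) gives $\|p_k^\pm/\Pi_k^\pm-p^\pm_0\|=o(1)$, and more precisely
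$$
\Gamma_k:=\sum_\pm\|p_k^\pm-\Pi_k^\pm p_0^\pm\|\le5K_0\delta^2\epsilon\kappa^2\big(\Pi_k^+\hat P+\Pi_k^-\hat P^3\big).
\tag{6.8}
$$
This yields the bound on $\|C_k\|$, as well as
$$
A_k=\frac{\epsilon\kappa^2}4\Big[(1+o(1))(\Pi_k^+)^2-(1+o(1))(\Pi_k^-)^2\Big],
\tag{6.9}
$$
$$
\|V_k-A_k\mathbf 1\|_\infty\le\epsilon(\Pi_k^++\Pi_k^-)\log N+K_0\Gamma_k .
\tag{6.10}
$$

*Step 2: statement 2.* For $k\le m$ this follows from (6.6). Otherwise let $l=k-1\ge m$. By statement 4, both outputs at step $l$ equal $A_l+o(\epsilon)$.

If $\Pi_l^-\ge2$, then $\Pi_l^+\le1/2$, and both outputs are negative by (6.9). So $\lambda_l\ge0$ and $\Pi^-$ does not increase. If $\epsilon\kappa^2(\Pi_l^+)^2\ge5$, both outputs exceed $1$. So $\lambda_l\le0$ and $\Pi^+$ does not increase. Since $|\lambda_l|=o(1)$, statement 2 follows.

Inserting it in (6.8)–(6.10), we obtain
$$
\Gamma_k+\|V_k-A_k\mathbf 1\|_\infty\le K\epsilon^{0.1},\qquad-o(1)\le A_k\le\tfrac32+o(1).
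\tag{6.11}
$$

*Step 3: the first layer collapses.* For $l<k$ we have $|2h_lg_l(1)V_l^j|\le1$, so
$$
S^j_{l+1}\le S_l^j\exp\big(-4h_l\chi_lg_l(1)V_l^j\big).
\tag{6.12}
$$
If also $l<m$, then (6.6), (6.8) and the choice of $\delta$ give $K_0\Gamma_l\le0.11\,\epsilon\kappa^2P_l^2$.

When $P_l\le\epsilon^{-0.1}$, it follows that $|g_l(1)V_l^j|\le K\epsilon^2P_l^4\log N$. Together, these steps increase $S^j$ by at most a factor $\exp(K\epsilon^{0.6}\log N)\le2$.

When $\epsilon^{-0.1}<P_l\le\epsilon^{-0.48}$, (6.9) and (6.10) give $A_l=(\frac14+o(1))\epsilon\kappa^2P_l^2$ and $V_l^j\ge A_l/2$ for every $j$. Then $g_l(1)\ge A_l$, so $g_l(1)V_l^j\ge c\epsilon^2P_l^4$. In particular $S^j$ does not increase.

By (6.4), $\sum h_l\chi_l\ge1/(3\epsilon)$ over each unit interval of $u$ in this range. Applying (6.12) over the last unit interval before each threshold gives, for $n\le\min(k,m)$,
$$
\|S_n\|_\infty\le e^{-c\epsilon^{-0.2}}\ \text{ if }P_n\ge\epsilon^{-0.3},\qquad\|S_n\|_\infty\le e^{-c\epsilon^{-0.92}}\ \text{ if }n=m .
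\tag{6.13}
$$
This proves both assertions on $S_k$ when $k\le m$.

*Step 4: the collapse is permanent.* Let $k>m$ and $t=\sum_{l=m}^{k-1}h_l$, so that $u_k=u_m+\epsilon t$. For $m\le l<k$ we have $\log(1+\lambda_l)=\eta_l(1-\chi_l-A_l+o(1))$. Since $\Pi_k^+/\Pi_m^+\le N$,
$$
\sum_{l=m}^{k-1}h_l(1-\chi_l-A_l)\le\epsilon^{-1}\log N+o(1)\,t .
\tag{6.14}
$$
From $A^2\ge A-\frac14$ we get
$$\chi A^2\ge\tfrac18+\big(\chi-\tfrac12\big)\big(A-\tfrac34\big)-\tfrac12(1-\chi-A).$$
By (6.11), the truncation in $\psi_l$ is inactive. Summing, and using (6.5) and (6.14), gives
$$\sum_{l=m}^{k-1}h_l\chi_lA_l^2\ge \frac t{16}-\epsilon^{-1}\log N .$$
Also $g_l(1)V_l^j\ge\frac12A_l^2-K\epsilon^{0.2}$, by (6.11) and statement 4. Thus (6.12) and (6.13) yield
$$\log\|S_k\|_\infty\le-c\epsilon^{-0.92}-2\Big(\frac t{16}-\epsilon^{-1}\log N\Big)_++K\epsilon^{0.2}t .$$
If $t\le32\epsilon^{-1}\log N$, the last term is $O(\epsilon^{-0.8}\log N)$, and $u_k\le33\log N$. If $t$ is larger, the last two terms add up to at most $-t/32\le-6\epsilon t$. In either case statement 4 holds, and hence $\|S_k\|_\infty\le2\delta^2$.

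*Step 5: the outputs.* We have $Z^2(-1)=\epsilon b$ and $Z^2(1)=\epsilon(1+\langle\mathbf 1,S\rangle)b+\epsilon QS$. Therefore
$$\|Z_k^2(\pm1)\|_\infty\le\epsilon(\Pi_k^++\Pi_k^-)\log N+\Gamma_k+2K_0\delta^2<1 .$$
So (6.1) applies at step $k$, and (6.11) gives $|g_k(\pm1)|\le2$.

For $k<m$ we have $|A_k|\le(\frac14+o(1))\epsilon\kappa^2P_k^2$ and $\|V_k\|\le|A_k|+3\epsilon K_0\kappa P_k$. Statement 3 now follows from (6.1), $\kappa\ge1$ and the choice of $\delta$. ∎

We can now prove part (a). While $P_k<\epsilon^{-0.3}$, statement 3 bounds both outputs by $K\epsilon^{0.4}=KN^{-1/5}$. Afterwards, (6.1), (6.11) and statement 4 bound their difference by $2\exp(-\epsilon^{-0.1})$. Finally,
$$\mathcal L=\tfrac14\big[(1-g(-1))^2+g(1)^2\big]\ge\tfrac18\big(1+g(1)-g(-1)\big)^2 .$$

**Remark 6.2.** If $\sum_k\alpha_k=\infty$, the network in this example does leave its plateau. Apply (6.4) and (6.14) at the first $k$ with $\epsilon t\ge10\log N$. They show that some earlier $A_l$ exceeds $1/3$. By (6.9), the increments of $A$ are $o(1)$. So the loss passes from $\frac14+o(1)$ to $\frac5{36}+o(1)$ at a step with $\tau_l\le11\,T_N$. For $L=2$, Theorem 2.2(a) is therefore also sharp for compactly supported laws and for rates up to $N/8$.

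### 6.4 The scaled rates

In this subsection $c,K$ do not depend on $M$, while $K_M$ may. The scaled algorithm is SGD with step $h=1/N$, for the norm in which the squared entries of each layer are averaged.

Since $\xi^2$ has positive variance, there is $\zeta\in(0,1/20)$, independent of $M$, with the following property. For $M$ large, and with high probability, whenever every parameter is within $2\zeta$ of its initial value:

- the Gram matrix of $\mathbf 1$ and $\mathbf 1+S$ has smallest eigenvalue at least $c$;
- $\|C\|\ge cM$;
- $\|Z^2(\pm1)\|_\infty\le\epsilon\|b_0\|_\infty+\|S\|_\infty+4\zeta<1$.

In this region the squared norm of the $W^2$-gradient of the loss is
$$\|C\|^2\,\Big\|\int(y-g(x))H^1(x)\,d\pi\Big\|^2\ge cM^2\mathcal L .$$
One step moves each parameter by at most $KMh\sqrt{\mathcal L}$.

Stop when some parameter has moved by $\zeta$. Before then, Taylor's formula gives
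$$\mathbb E[\mathcal L(\theta_{k+1})\mid\theta_0,\dots,\theta_k]\le(1-cM^2h+K_Mh^2)\,\mathcal L(\theta_k).$$
After decreasing $c$, the stopped process $e^{cM^2hk}\mathcal L(\theta_k)$ is a supermartingale. It starts at $\frac14+o(1)$, and for fixed $M$ and $T$ its increments are $O(h)$ when $k\le NT$. By the maximal form of Azuma's inequality, it stays below $1$ for all $k\le NT$ with high probability.

On that event each parameter moves in total by at most
$$KMh\sum_{k\ge0}e^{-cM^2hk/2}\le K/M+o(1).$$
Fix $M$ so large that $K/M<\zeta/2$, $cM^2\ge1$ and $\kappa\ge1$. Then no stopping occurs, and part (b) follows. ∎

## 7 Conclusions and future work

For centered hidden-to-hidden weights and $\sigma(0)=0$, a common learning rate forces a plateau of length at least $cT_N$, measured in cumulative learning rate. This order is attained at every depth. The scaling of [15] can also decide whether the data are ever fitted.

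Three questions remain open. First, our upper bound uses an activation that is exactly linear near the origin. For $\tanh$ we prove only the lower bound. Second, when $\sigma(0)\ne0$ and $L\ge5$, Theorem 2.2(b) gives only $cN^{5/2}$ steps at a fixed rate, and we do not know whether gradient noise really shortens the plateau. Third, Theorem 2.4 is a designed example, whose activation is neither monotone nor analytic. It would be useful to know how common permanent collapse is for standard activations.

## Appendix A. Activations with $\sigma(0)\neq0$, Theorem 2.2(b)

Write $\sigma_0=\sigma(0)$ and $\bar y=\max_{\mathcal Y}|y|$. Recall that $h_k\le1/(2\sigma_0^2)$.

### A.1 Two hidden layers

Split $C=\bar C\mathbf 1+C^\perp$ with $\bar C=\langle C,\mathbf 1\rangle$, and put $\rho=\max\{1,\|C^\perp\|,\|B^2\|\}$. We have $\|H^2-\sigma_0\mathbf 1\|\le K\epsilon\rho$.

While $\rho\le\rho_\circ N^{1/10}$, the mean $\bar H$ of $H^2$ is $\sigma_0+o(1)$, and $g=\bar C\bar H+o(1)$. By (4.1), $\bar C_{k+1}$ is then a convex combination of $\bar C_k$ and $(y_k+o(1))/\bar H$. So $|\bar C_k|$ and $|r_k|$ stay bounded.

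It follows that $\rho_{k+1}\le(1+K\eta_k)\rho_k$. The bound on $\rho$ thus persists for $u_k\le c\log N$, and there $|g_k(x)-g_k(0)|\le K\epsilon\rho_k^2\le N^{-1/4}$.

### A.2 Three or more hidden layers

Let $\vartheta=(B^2,\dots,B^L,C)$, with the maximum of the norms of its components. By (4.1), $\vartheta_{k+1}=\vartheta_k+h_kr_kX(\theta_k;x_k)$, where $X$ has components $\epsilon\Delta^\ell\otimes H^{\ell-1}$ and $H^L$. The field $X_0(\vartheta)=X(\theta;0)$ does not depend on $W^1$.

On any fixed ball, with constants depending on its radius, we have:

- $X_0$ is $K\epsilon$-Lipschitz, and within $K\epsilon$ of $X_*=(0,\dots,0,\sigma_0\mathbf 1)$;
- $\|X(\theta;x)-X_0(\vartheta)\|+|g(x)-g(0)|\le K\gamma$.

For the first statement, note that $\|Z^\ell\|\le K\epsilon$ for $\ell\ge2$. A change of size $t$ in $\vartheta$ changes $Z^\ell$ and $H^\ell$ by at most $K\epsilon t$. It therefore changes $Z^\ell$ by at most $Kt$ in the supremum norm, and $\Delta^\ell$ by at most $Kt$.

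For the second statement, changing the input changes $H^\ell$ by at most $K\epsilon^{\ell-1}$. For $\ell\ge2$ it changes $Z^\ell$ by at most $K\epsilon^{\ell-2}$ in the supremum norm. The vector multiplying $\sigma'(Z^\ell)$ in $\Delta^\ell$ has norm at most $K\epsilon^{L-\ell}$. By downward induction, $\Delta^\ell$ changes by at most $K\epsilon^{L-2}$. The statement follows.

Let $\varphi_s$ be the flow of $X_0$. For bounded $s$, on a fixed ball and for large $N$, it is $2$-Lipschitz and satisfies $\varphi_s(\vartheta)=\vartheta+sX_*+O(\epsilon)$. Set
$$s_k=\sum_{l<k}h_lr_l,\qquad\tilde\vartheta_k=\varphi_{-s_k}(\vartheta_k),\qquad\bar s=\frac{\bar y+|\sigma_0|(\rho_\circ+1)+1}{\sigma_0^2}.$$

We show by induction that $|s_k|\le\bar s$ and $\|\tilde\vartheta_k-\vartheta_0\|\le1$. These bounds place $\vartheta_k$ in a fixed ball and give $|g_k(x)-\sigma_0^2s_k|\le|\sigma_0|(\rho_\circ+1)+1$. Hence $|r_k|\le K$ and
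$$|s_{k+1}|\le(1-h_k\sigma_0^2)|s_k|+h_k\sigma_0^2\bar s\le\bar s .$$

The two statements above give $\|\vartheta_{k+1}-\varphi_{h_kr_k}(\vartheta_k)\|\le K(\gamma h_k+\epsilon h_k^2)$. Applying $\varphi_{-s_{k+1}}$ and summing over the steps,
$$\|\tilde\vartheta_{k+1}-\vartheta_0\|\le K\Big(\frac{\tau_{k+1}}{T_N}+N^{-5/2}\sum_{l\le k}\alpha_l^2\Big).$$
In the range of the theorem, this is at most $1$ if $c$ is small. The induction is complete, and $|g_k(x)-g_k(0)|\le K\gamma\le N^{-1/4}$ throughout that range. ∎
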